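# Optimal Joint Selection of Multiple Graphical Models under Arbitrary Sharing Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Related Gaussian graphical models often share structure in a way that changes from one edge to the next. Following Ma and Michailidis (2016), we assume that each pair of nodes comes with a known partition of the $K$ models into groups that agree on the presence of the edge. Weights and signs are unrelated across models. We determine what this information is worth. For well-conditioned models of degree at most $d$, every pattern and all sample sizes $n_k\ge 50d$, we find the minimax probability of failing to recover all $K$ graphs, up to constants in the exponent. The problem decouples: each edge in each group is, up to constants, as easy to detect as if all other edges were known. This remains true when the union of the graphs is complete and no model has enough data to be estimated alone. For a common minimal edge strength $\kappa$ and $n_k\gtrsim d+\log(1/\kappa)$, a polynomial-time local search attains the bound without any irrepresentability condition. The smallest total sample size is $\kappa^{-2}\log(pK)$ times the fractional transversal number of the pattern, up to constants. We also treat misspecified patterns and estimation in Frobenius norm.

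**Keywords:** Gaussian graphical model, structured sparsity, minimax error, local search, edge set recovery

## 1. Introduction

The graph of a $p$-dimensional Gaussian vector joins two variables when the corresponding entry of the precision matrix is nonzero. When the same variables are observed under $K$ conditions, the graphs tend to be related, and one hopes to recover them from fewer observations by treating them together (Guo et al., 2011; Danaher et al., 2014).

Ma and Michailidis (2016) proposed a flexible description of such relations, in which every pair of nodes has its own partition of the $K$ models. Their method, JSEM, selects neighborhoods by a group lasso. Its guarantee assumes restricted eigenvalue and irrepresentability conditions. With groups of size $m$ and edges of strength $\kappa$, it also requires
$$n\gtrsim s_0\,\kappa^{-2}\Big(1+\frac{\log p}{m}\Big) \tag{1}$$
observations per model. Here $s_0$ counts the active groups at a node over all $K$ models, and it can be as large as $dK/m$ for graphs of degree $d$. The requirement can therefore grow as models are added, and eventually exceed that of separate estimation. This leaves open which sample sizes permit recovery under a given pattern.

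More is known when all models have the same support. Convex methods were studied by Obozinski et al. (2011), Lounici et al. (2011) and Cai et al. (2016), and exhaustive search by Tran et al. (2020); see also Bhowal et al. (2026). Zhang et al. (2021) allow very small samples, but their models are random perturbations of one incoherent matrix. Ren et al. (2019) test a common edge at the optimal boundary when $n\gg d^2(K+\log p)^2$. In the Gaussian sequence model, the squared norm needed to select a group of size $m$ has order $\log p+\sqrt{m\log p}$ (Kolar et al., 2011; Butucea et al., 2023). There, however, the groups do not interfere with each other.

This paper makes three contributions. First, we show that interference costs only a constant factor under every pattern, with unequal sample sizes and unequal edge strengths (Theorem 1). Second, we construct a criterion whose only local minimum is the true structure (Theorem 2). It gives a polynomial-time method for which (1) is replaced by
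$$n\gtrsim d+\log\frac1\kappa+\kappa^{-2}\bigg(\frac{\log (pK)}{m}+\sqrt{\frac{\log (pK)}{m}}\bigg), \tag{2}$$
and the last term is necessary. To our knowledge, this guarantee has not appeared even for a common support. Third, we find the optimal allocation of observations among the models, up to constants (Theorem 6).

Several ingredients have precedents. Forward and backward steps avoid irrepresentability in Zhang (2011) and Johnson et al. (2012). Our lower bound on forward gains is of the kind used by Das and Kempe (2011). Yang et al. (2016) prove unimodality of a selection criterion for one regression, and Huang et al. (2011) analyze greedy methods under structured sparsity. These arguments use eigenvalue bounds that hold over all small supports, which fail in a model with $n_k\ll\log p$. We also use tournaments of tests (Birgé, 1983), weighted union bounds (Barron et al., 1999), and exponential congestion prices from online routing (Awerbuch et al., 1993).

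Section 2 describes the method, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. The Joint Local Search Method

We observe independent matrices $\mathbf X^1,\dots,\mathbf X^K$. The $n_k$ rows of $\mathbf X^k$ are independent $\mathcal N(0,\Sigma^k)$ vectors, and $\Omega^k=(\Sigma^k)^{-1}$ has entries $\omega^k_{ij}$. The *pattern* assigns to each pair $e=\{i,j\}$ a partition $\mathscr G^e$ of $\{1,\dots,K\}$.

A *block* is a pair $\gamma=(e,g)$ with $g\in\mathscr G^e$, and $\Gamma$ is the set of all blocks. A set of blocks defines $K$ graphs: the $k$-th contains $e$ if the set contains some $(e,g)$ with $k\in g$. A block is *active* if $\omega_e^k\ne0$ for some $k\in g$, and $S$ denotes the set of active blocks. When the pattern is correct, the graphs of $S$ are the true graphs.

For an array $(\lambda_\gamma)$ and $W\subset\Gamma$, write $\lambda(W)=\sum_{\gamma\in W}\lambda_\gamma$. The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on the eigenvalue bound $M$ of Section 3.

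### 2.1 Neighborhood Selection

As in Meinshausen and Bühlmann (2006), we treat one node $i$ at a time. Let $y^k$ be column $i$ of $\mathbf X^k$, and let $x_j^k$, $j\ne i$, be the other columns. Then
$$y^k=\sum_{j\ne i}\theta_j^kx_j^k+\sigma_k\varepsilon^k,\qquad \theta^k_j=-\omega^k_{ij}/\omega^k_{ii},\quad \sigma_k^2=1/\omega^k_{ii},$$
where $\varepsilon^k\sim\mathcal N(0,I)$ is independent of the predictors. Let $\Gamma_i$ be the set of blocks whose pair contains $i$, and put $S_i=S\cap\Gamma_i$. For $A\subset\Gamma_i$, let $A^k$ be the set of neighbors of $i$ in the $k$-th graph of $A$. We abbreviate $(S_i)^k$ to $S^k$.

### 2.2 An Illustrative Example

Place the models on a circle. Let each partition cut the circle into arcs of $m$ models, with an offset that depends on the pair. Every graph has degree $d$, but the neighborhoods change along the circle, and their union may contain all nodes. Suppose that $m\gg\log (pK)$.

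Two difficulties arise. A false block lowers the residual sum of squares by about $m$, while a true block at the boundary adds only about $\sqrt{m\log(pK)}$ to that amount. The fit must therefore be centered exactly, although the variances are unknown. In addition, false blocks can accumulate in one model and use up its observations. A hard cap on neighborhood size would let one full model veto every true block containing it. We instead charge each model a price that doubles with every predictor, up to a ceiling.

### 2.3 The General Case

Put $L=16M$ and $\eta=1/(32L^6)$. For a set $T$ of predictors, define
$$\mathrm{RSS}_k(T)=\min\Big\{\Big\|y^k-\sum_{j\in T}b_jx^k_j\Big\|^2:\ \sum_{j\in T}b_j^2\|x_j^k\|^2\le L^2\|y^k\|^2\Big\}.$$
The centering factor and the price of the $t$-th predictor are
$$a_k(t)=\frac{n_k}{n_k-\min(t,n_k/2)},\qquad \pi_k(t)=C_*\min\{1,2^{\,t-n_k/8}\}.$$
Given weights $w_k\in[0,1]$ and penalties $\lambda_\gamma>0$, the criterion for $A\subset\Gamma_i$ is
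$$\Phi_i(A)=\sum_{k:\,w_k>0}w_k\Big\{a_k(|A^k|)\,\mathrm{RSS}_k(A^k)+\sum_{t=1}^{|A^k|}\pi_k(t)\Big\}+\lambda(A).$$
Let $D_\gamma(A)=\Phi_i(A)-\Phi_i(A\triangle\{\gamma\})$ be the gain from flipping block $\gamma$. *Joint Local Search* (JLS) has two steps.

(I) For each $i$, start from $A=\emptyset$. While some $\gamma\in\Gamma_i$ has $D_\gamma(A)\ge\eta\lambda_\gamma/4$, flip one such block. Call the result $\hat A_i$.

(II) Return $\hat S=\bigcup_i\hat A_i$.

Since $\Phi_i\ge0$, Step (I) makes at most $4\sum_k\|y^k\|^2/(\eta\min_\gamma\lambda_\gamma)$ flips. Each flip requires at most $pK$ least squares problems over an ellipsoid. The running time is thus polynomial when $\min_\gamma\lambda_\gamma\ge1$, which holds whenever the bounds below are nontrivial.

### 2.4 Choice of Tuning Parameters

Choose confidence levels $\ell_\gamma>0$. For $\gamma=(e,g)$, put
$$v_\gamma=\sum_{k\in g}w_k^2,\qquad r_\gamma=\ell_\gamma+\sqrt{v_\gamma\ell_\gamma}+\sum_{k\in g}w_ke^{-n_k/200}.$$
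The penalty $\lambda_\gamma$ is at least a constant multiple of $r_\gamma$. With equal sample sizes, the default is $w_k=1$ and $\ell_\gamma=\log(16|\Gamma|/\delta)$, where $\delta$ is the target error probability. This choice uses neither the degree nor the edge strengths.

## 3. Theoretical Results

We make two assumptions.

(A1) All eigenvalues of every $\Omega^k$ lie in $[1/M,M]$, where $M\ge2$.

(A2) Each of the $K$ graphs of $S$ has maximum degree at most $d$, where $d\ge1$.

Nothing is assumed about the union of the graphs.

### 3.1 The Minimax Error

Fix thresholds $\kappa_e^k\in(0,1/4]$. Let $\Theta$ consist of all $(\Omega^1,\dots,\Omega^K)$ that satisfy (A1) and (A2) and have $|\omega_e^k|\ge\kappa^k_e$ for every active block $(e,g)$ and every $k\in g$. Define
$$R^*=\inf_{\hat S}\sup_{\Theta}\mathbb P(\hat S\ne S),\qquad I_\gamma=\sum_{k\in g}\psi\big(n_k(\kappa_e^k)^2\big),\qquad \psi(z)=\min(z,z^2).$$

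**Theorem 1** *For every pattern and all sample sizes,*
$$R^*\ge\min\Big\{\frac12,\ \frac14\sum_{\gamma\in\Gamma}e^{-6I_\gamma}\Big\}.$$
*If every $n_k$ is either zero or at least $50d$, then*
$$R^*\le4\sum_{\gamma\in\Gamma}e^{-cI_\gamma}.$$

The proof is in Appendix A. Since $\psi(az)\ge a\psi(z)$ for $a\ge1$, the theorem determines which of these sample sizes give error at most $\delta\le1/16$, up to multiplying all $n_k$ by a constant. The condition is $\sum_\gamma e^{-I_\gamma}\le\delta$.

The lower bound uses only models with at most one active block. Hence the way in which the partitions cross, and the presence of all other unknown edges, affect only the constants.

### 3.2 Graph Selection in Polynomial Time

The next theorem needs only a lower bound on the total signal of each block,
$$\beta_\gamma=\sum_{k\in g}w_kn_k(\omega_e^k)^2 .$$

**Theorem 2** *There are constants $C_*,C_0,C_1,C_2\ge1$ with the following property. Assume (A1) and (A2), and suppose that*

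1. *$n_k\ge C_0d$ whenever $w_k>0$;*
2. *$\lambda_\gamma\ge C_1r_\gamma$ for all $\gamma\in\Gamma$;*
3. *$\beta_\gamma\ge C_2\lambda_\gamma$ for all $\gamma\in S$.*

*Then, with probability at least $1-16\sum_{\gamma\in\Gamma}e^{-\ell_\gamma}$, for every $i$ and every $A\subset\Gamma_i$ with $A\ne S_i$ there is a block $\gamma\in A\triangle S_i$ such that $D_\gamma(A)\ge\eta\lambda_\gamma/2$. On this event $S_i$ is the only local minimum of $\Phi_i$, and JLS returns $S$.*

The proof is in Appendix B. With the default tuning, a common level $\ell$, and $n\ge C(d+\log\max|g|)$, the signal condition becomes
$$n\sum_{k\in g}(\omega_e^k)^2\ge C\big(\ell+\sqrt{|g|\,\ell}\big).$$
This is the boundary of the sequence model. It is attained simultaneously for groups of all sizes, however the signal is spread within a group.

**Corollary 3** *Suppose that every $n_k$ is either zero or at least $C\{d+\max_e\log(1/\kappa_e^k)\}$. Suppose also that $n_k(\kappa^k_e)^2$ either depends only on $k$ or is constant within each block. Then suitably tuned JLS satisfies*
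$$\sup_\Theta\mathbb P(\hat S\ne S)\le16\sum_{\gamma\in\Gamma}e^{-cI_\gamma}.$$

The first case covers a common $\kappa$ with unequal sample sizes. The second covers equal sample sizes with a separate strength for each block. Both give (2) at error probability $1/(pK)$.

### 3.3 Misspecification and Estimation

Now let the pattern be only approximately correct, and let $S$ be any set of blocks chosen to approximate the truth. The mass that $S$ omits at node $i$ in model $k$ is
$$\mu_i^k=\sum_{j\notin S^k\cup\{i\}}(\omega_{ij}^k)^2 .$$

**Corollary 4** *Assume (A1). Let $S$ be any set of blocks that satisfies (A2) and conditions 1–3 of Theorem 2. With the probability given there, for every $i$,*
$$\lambda(\hat A_i\triangle S_i)\le C\sum_kw_kn_k\mu_i^k .$$
*On the same event, $\hat A_i=S_i$ if $\sum_{k\in g}w_kn_k\mu_i^k\le c\lambda_\gamma$ for all $\gamma=(e,g)\in\Gamma_i$.*

For example, take $n_k=n$, $w_k=1$ and $\lambda_\gamma\asymp|g|n\kappa^2$, and let the omitted entries be $O(\kappa)$. The graphs of $\hat S$ and of $S$ then differ by at most a constant times the number of omitted edges.

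For estimation, no signal condition is needed. Let $S$ again be the active set, and split each data set into two halves of size $n$. Run JLS on the first halves with $w_k=1$ and $\lambda_\gamma=2C_1(|g|+\ell_\gamma)$. For each $i$ and $k$, let $V=\{i\}\cup\hat A_i^k$, and let $Z$ hold the columns $V$ of the second half. If $|V|\le n/2$, estimate row $i$ of $\Omega^k$ by row $i$ of $(n-|V|-1)(Z^TZ)^{-1}$, padded with zeros. Otherwise use the zero row. Symmetrize to obtain $\hat\Omega^k$.

**Corollary 5** *Assume (A1), (A2) and $n\ge C_0d$. With probability at least $1-16\sum_\gamma e^{-\ell_\gamma}$ over the first halves,*
$$\mathbb E\Big[\sum_{k}\|\hat\Omega^k-\Omega^k\|_F^2\ \Big|\ \text{first halves}\Big]\le\frac Cn\Big\{pK+\sum_{\gamma=(e,g)\in S}(|g|+\ell_\gamma)\Big\}.$$

The term $pK$ accounts for the diagonals. The rest is the rate in Theorem 1 of Ma and Michailidis (2016), with each group charged its own size. Their proof takes $n$ larger than the total number of active blocks, whereas $n\gtrsim d$ suffices here.

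### 3.4 Allocation of Observations

Let all thresholds equal $\kappa$, and let $N^*(\delta)$ be the smallest value of $\sum_kn_k$ for which $R^*\le\delta$. Writing $z(g)=\sum_{k\in g}z_k$, define the convex program
$$\tau(\delta)=\min\Big\{\sum_kz_k:\ z\ge0,\ \sum_{(e,g)\in\Gamma}e^{-z(g)}\le\delta\Big\}.$$

**Theorem 6** *For every pattern, every $d$ and every $\delta\le1/16$,*
$$\tau(\delta)/12\le\kappa^2N^*(\delta)\le C\tau(\delta).$$
*The upper bound is attained by JLS.*

No condition on the individual $n_k$ appears. Let $\tau^*=\min\{\sum_kz_k:z\ge0,\ z(g)\ge1\text{ for all groups }g\}$ be the fractional transversal number of the pattern. Then $\tau^*\log(1/\delta)\le\tau(\delta)\le\tau^*\log(|\Gamma|/\delta)$. At $\delta=1/(pK)$ this gives
$$N^*\asymp\tau^*\kappa^{-2}\log(pK).$$
Thus $\tau^*$ is the effective number of models. It equals $1$ for a common support, $K$ without sharing, and $5$ in the ten-model simulation of Ma and Michailidis (2016).

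Pooling can be essential even when the allocation is free. Let $K\asymp\log p$ be even, and let every split of the models into two halves occur in the pattern. Then $\tau^*=2$ and $N^*\asymp\kappa^{-2}\log p$. However, a set of models meeting every group has more than $K/2$ members, and recovering these separately costs order $\kappa^{-2}\log^2p$.

## 4. Discussion

Under bounded eigenvalues, the value of a sharing pattern is described by one number $I_\gamma$ for each block. The quantity $s_0$ and the irrepresentability condition in the analysis of JSEM are not intrinsic to the problem.

The results have three limits. The constants depend on $M$ and have not been optimized, and JLS has not been evaluated numerically. The upper bounds discard models with fewer than a constant multiple of $d$ observations, so their contribution is not characterized. Finally, Theorem 1 allows arbitrary entrywise thresholds, while we match it in polynomial time only under the conditions of Corollary 3.

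## Appendix A. Proof of Theorem 1

The auxiliary lemmas are in Appendix D. By (A1),
$$\sigma_k^2\le M,\qquad\|\theta^k\|\le M,\qquad\sum_j(\omega_{ij}^k)^2\le M^2,\qquad |\omega^k_{ij}|/M\le|\theta_j^k|\le M|\omega_{ij}^k|. \tag{3}$$
When one model is fixed, we drop the index $k$. We write $X_T$ for the predictor columns in $T$, $P_T$ for the projection onto their span, and $u_j(T)$ for the unit vector along $(I-P_{T\setminus\{j\}})x_j$. A set $U$ is *regular* if all eigenvalues of $X_U^TX_U/n$ lie in $[1/L,L]$.

### A.1 Lower Bound

Let $\mathbb P_0$ be the law with all $\Omega^k=I$. For $\gamma=(e,g)$, let $\mathbb Q_\gamma$ be the mixture obtained by setting $\omega_e^k=\pm\kappa_e^k$ for $k\in g$, with independent fair signs. All these models belong to $\Theta$.

By Gaussian integration, a model $k\in g$ contributes to $\mathbb E_0(d\mathbb Q_\gamma/d\mathbb P_0)^2$ the factor
$$\frac{(1-\kappa^2)^n}2\big\{1+(1-4\kappa^2)^{-n/2}\big\}=\Big\{\frac{1-\kappa^2}{(1-4\kappa^2)^{1/4}}\Big\}^n\cosh\Big(\frac n4\log\frac1{1-4\kappa^2}\Big).$$
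We have $-\log(1-u)\le u+u^2$ for $0\le u\le1/4$, and $\log\cosh u\le\min(u,u^2/2)$ for $u\ge0$. The logarithm of the factor is therefore at most $4n\kappa^4+\log\cosh(5n\kappa^2/4)\le6\psi(n\kappa^2)$.

Let an estimator have maximal error $R\le1/2$. By Cauchy–Schwarz,
$$1/4\le\mathbb Q_\gamma(\hat S=\{\gamma\})^2\le e^{6I_\gamma}\,\mathbb P_0(\hat S=\{\gamma\}).$$
These events are disjoint, and each is an error under $\mathbb P_0$. Hence $R\ge\frac14\sum_\gamma e^{-6I_\gamma}$.

### A.2 Upper Bound

Fix $i$, and let $\mathcal A$ be the family of sets $S_i$ that occur in $\Theta$. For $A,B\in\mathcal A$ and a model with $n>0$, put $U=A^k\cup B^k$, so that $|U|\le2d\le n/4$. Let
$$z_j=n(\kappa_{ij}^k)^2,\qquad h_j=\min(1,z_j),\qquad \alpha=1/(2LM^2),$$
$$q_j=h_j\Big\{(u_j(U)^Ty)^2-\frac{\|(I-P_U)y\|^2}{n-|U|}-\alpha z_j\Big\}.$$
Define
$$\mathcal T_k(A,B)=\mathbf 1\{U\text{ regular}\}\Big(\sum_{j\in A^k\setminus B^k}q_j-\sum_{j\in B^k\setminus A^k}q_j\Big),\qquad\mathcal T=\sum_k\mathcal T_k.$$
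Select the set $A$ with $\mathcal T(A,B)>0$ for all $B\ne A$, and select $\emptyset$ if there is none. By antisymmetry there is at most one such set.

Take $A=S_i$ and put $\Psi=\sum_{j\in S^k\triangle B^k}\psi(z_j)$. Both sets occur in $\Theta$, so (3) gives $\Psi\le2M^2n$. Condition on predictors for which $U$ is regular. Since $S^k\subset U$, the mean $m_j$ of $u_j(U)^Ty$ is zero for $j\notin S^k$, while $m_j^2\ge n\theta_j^2/L\ge2\alpha z_j$ for $j\in S^k$. Hence
$$\mathcal T_k=\bar m+\zeta^T\varepsilon+\sigma^2\varepsilon^TQ\varepsilon,\qquad \bar m\ge\max\Big\{\alpha\Psi,\ \frac12\sum_{j\in S^k\setminus B^k}h_jm_j^2\Big\},$$
where
$$\zeta=2\sigma\sum_{j\in S^k\setminus B^k}h_jm_ju_j,\qquad Q=\sum_{j\in S^k\triangle B^k}\pm h_j\Big(u_ju_j^T-\frac{I-P_U}{n-|U|}\Big).$$
The matrix $Q$ has trace zero. Lemma D.3 gives $\|Q\|\le C$, $\|Q\|_F^2\le C\sum_{j\in S^k\triangle B^k}h_j^2\le C\Psi$ and $\|\zeta\|^2\le C\bar m$. By Lemma D.2, for a small constant $t$, the conditional expectation of $e^{-t\mathcal T_k}$ is at most $e^{-t\bar m/2}\le e^{-c'\Psi}$. We may take $c'\le1/(2M^2)$, so that $c'\Psi\le n$.

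Let $\xi\le e^{-n/64}$ be the probability that $U$ is not regular. The function $\varphi(s)=\log\{\xi+(1-\xi)e^{-s}\}$ is convex, with $\varphi(0)=0$ and $\varphi(n)\le-n/65$. Therefore
$$\log\mathbb Ee^{-t\mathcal T_k}\le\varphi(c'\Psi)\le-c'\Psi/65 .$$
Multiplying over the independent models gives $\mathbb Ee^{-t\mathcal T(S_i,B)}\le e^{-cI(S_i\triangle B)}$. By Lemma D.1, $S_i$ is selected with probability at least $1-2\sum_{\gamma\in\Gamma_i}e^{-cI_\gamma}$. Each block belongs to two of the sets $\Gamma_i$, so a union bound over $i$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

We prove a more general inequality, which also yields the corollaries. For $W\subset\Gamma_i$, let $\mathcal K(W)$ be the set of models with $w_k>0$ that lie in the group of some block of $W$. Define
$$\mathcal D(A)=\sum_{\gamma\in S_i\setminus A}D_\gamma(A)+\eta\sum_{\gamma\in A\setminus S_i}D_\gamma(A).$$

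**Proposition B.1** *Assume (A1), let $S$ be any set of blocks satisfying (A2), and assume conditions 1 and 2 of Theorem 2. With probability at least $1-16\sum_\gamma e^{-\ell_\gamma}$, for all $i$ and all $A\subset\Gamma_i$ with $W=A\triangle S_i\neq\emptyset$,*
$$\mathcal D(A)\ge c_2\beta(S_i\setminus A)-2\lambda(S_i\setminus A)+\frac\eta2\lambda(W)-C\sum_{k\in\mathcal K(W)}w_kn_k\mu_i^k. \tag{4}$$

Fix $i$ and write $f_k(T)=a_k(|T|)\mathrm{RSS}_k(T)$. Flipping a block changes exactly one predictor in each model of its group. Consequently,
$$\mathcal D(A)=\sum_{k\in\mathcal K(W)}w_k\{H_k(A^k)+\Pi_k(A^k)\}-\lambda(S_i\setminus A)+\eta\lambda(A\setminus S_i), \tag{5}$$
where
$$H_k(T)=\sum_{j\in S^k\setminus T}\{f_k(T)-f_k(T\cup\{j\})\}+\eta\sum_{j\in T\setminus S^k}\{f_k(T)-f_k(T\setminus\{j\})\},$$
$$\Pi_k(T)=\eta|T\setminus S^k|\,\pi_k(|T|)-|S^k\setminus T|\,\pi_k(|T|+1).$$

### B.1 The Contribution of One Model

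Fix $k$ and $T$. Put $t=|T|$, $J=S^k\setminus T$ and $U=T\cup S^k$. Call $T$ *crowded* if $|T\setminus S^k|>n/8$. Otherwise $|U|\le n/4$, and we call $T$ *good* or *irregular* according to whether $U$ is regular. The constant $C_*$ is fixed at the end of this subsection, and $C_0$ is chosen after it.

*Prices.* We have $\pi(t+1)\le2\pi(t)$ and $|J|\le d$. If $|T\setminus S^k|\ge4d/\eta$, it follows that $\Pi(T)\ge\frac\eta2|T\setminus S^k|\pi(t)$. Otherwise $\pi(t+1)\le C_*2^{6d/\eta-n/8}\le e^{-n/200}$ for large $C_0$. In both cases,
$$\Pi(T)\ge\frac{\eta C_*}{16}\,n\,\mathbf 1\{T\text{ crowded}\}-|J|e^{-n/200}. \tag{6}$$

*Arbitrary sets.* The function $a$ is nondecreasing, is $4/n$-Lipschitz, and takes values in $[1,2]$. Also $\mathrm{RSS}$ is nonincreasing in $T$ and at most $\|y\|^2$. Each term of the first sum in $H$ is therefore at least $-4\|y\|^2/n$. Each term of the second is at least $-2\{\mathrm{RSS}(T\setminus\{j\})-\mathrm{RSS}(T)\}$. Lemma D.4 now gives, for every $T$,
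$$H(T)\ge-C\|y\|^2. \tag{7}$$

*Good sets.* For a subset of a regular set, the ordinary least squares solution satisfies
$$\sum_jb_j^2\|x_j\|^2\le Ln\|b\|^2\le L^2\|y\|^2,$$
so the constraint in $\mathrm{RSS}$ has no effect. Moreover, $a(t+1)-a(t)=a(t+1)/(n-t)$ and $a(t)-a(t-1)=a(t-1)/(n-t)$. It follows that $H(T)=y^TQ(T)y$, where
$$Q(T)=\sum_{j\in U}\chi_j(T)\Big\{u_j(T)u_j(T)^T-\frac{I-P_T}{n-t}\Big\}.$$
Here $\chi_j=a(t+1)$ on $J$, $\chi_j=-\eta a(t-1)$ on $T\setminus S^k$, and $\chi_j=0$ elsewhere. Thus $\operatorname{tr}Q(T)=0$, and $\|Q(T)\|\le C$ by Lemma D.3.

If $T'\triangle S^k\subset T\triangle S^k$, then $T'$ is also good, and
$$\|Q(T)-Q(T')\|_F^2\le C|T\triangle T'|. \tag{8}$$
To see this, put $q=|T\triangle T'|$. The vectors $\chi(T)$ and $\chi(T')$ differ by at most $2$ in $q$ coordinates and by at most $4q/n$ in the others, so their squared distance is at most $8q$. With Lemma D.3, this bounds the change in $\sum_j\chi_ju_ju_j^T$. The scalar $\sum_j\chi_j/(n-t)$ has modulus at most $1$ and changes by at most $C\sqrt{q/n}$. Finally, $\|P_T-P_{T'}\|_F^2\le q$. This proves (8).

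Put $\nu=X_J\theta_J$ and $\rho=\sum_{j\notin S^k}\theta_jx_j$. Since $Q(T)$ annihilates the columns in $S^k\cap T$,
$$H(T)=(\nu+\rho+\sigma\varepsilon)^TQ(T)(\nu+\rho+\sigma\varepsilon).$$
Regularity gives $\|\nu\|^2\le Ln\|\theta_J\|^2$ and $X_J^T(I-P_T)X_J\succeq(n/L)I$. Hence
$$\sum_{j\in J}(u_j^T\nu)^2\ge\frac{\|X_J^T(I-P_T)X_J\theta_J\|^2}{Ln}\ge\frac{n\|\theta_J\|^2}{L^3}.$$
The negative terms of $\nu^TQ\nu$ total at most $(4d/n+8\eta L^2)\|\nu\|^2$. For $n\ge16L^4d$, this leaves $\nu^TQ\nu\ge n\|\theta_J\|^2/(2L^3)$. Applying Young's inequality to the cross term between $\nu$ and $\rho$, we get, with $c_1=1/(4L^3)$,
$$H(T)\ge c_1n\|\theta_J\|^2-C\|\rho\|^2+\zeta(T)^T\varepsilon+\sigma^2\varepsilon^TQ(T)\varepsilon. \tag{9}$$
The vector $\zeta(T)=2\sigma Q(T)(\nu+\rho)$ satisfies $\|\zeta(T)\|^2\le C(n\|\theta_J\|^2+\|\rho\|^2)$.

*Combining the cases.* For sets that are not good, define $Q(T)=0$ and $\zeta(T)=0$. Then $Q$ and $\zeta$ always depend on the predictors only. Let
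$$Y(T)=n\mathbf 1\{T\text{ irregular}\}+(\|y\|^2-4Mn)_+ .$$
By (7) and (3), every $T$ satisfies $H(T)\ge c_1n\|\theta_J\|^2+n-C_3n-C(\|y\|^2-4Mn)_+$. Choose $C_*=16C_3/\eta$, so that the price in (6) pays for $C_3n$ when $T$ is crowded. For every $T$ we now have
$$\begin{aligned}H(T)+\Pi(T)\ge{}&c_1n\|\theta_J\|^2-C\|\rho\|^2+\zeta^T\varepsilon+\sigma^2\varepsilon^TQ\varepsilon\\&+n\mathbf 1\{T\text{ not good}\}-CY(T)-|J|e^{-n/200}.\end{aligned} \tag{10}$$

### B.2 Uniform Bounds

For $W\subset\Gamma_i$, evaluate the quantities above at $T=(S_i\triangle W)^k$. Sums over $k$ run over $\mathcal K(W)$. Put
$$G(W)=\sum_kw_kn_k\|\theta^k_J\|^2,\qquad B(W)=\sum_kw_kn_k\mathbf 1\{T\text{ not good}\},$$
$$N(W)=\sum_kw_k\sigma_k^2(\varepsilon^k)^TQ_k\varepsilon^k.$$
We claim that each of the following bounds holds for all nonempty $W$ simultaneously, with probability at least $1-2\sum_{\gamma\in\Gamma_i}e^{-\ell_\gamma}$:
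$$\sum_kw_kY_k\le Cr(W), \tag{11}$$
$$\sum_kw_k\|\rho_k\|^2\le C\sum_kw_kn_k\mu_i^k+C\ell(W), \tag{12}$$
$$-\sum_kw_k\zeta_k^T\varepsilon^k\le\frac{c_1}2\Big\{G(W)+\sum_kw_k\|\rho_k\|^2\Big\}+C\ell(W), \tag{13}$$
$$-N(W)\le B(W)+Cr(W). \tag{14}$$
Each follows from one application of Lemma D.1. Below, $h$ denotes a small positive constant.

For (11), Lemma D.3 and a chi-square tail bound give $\mathbb P(Y>0)\le e^{-n/64}+e^{-n/2}\le e^{-n/65}$. Also $Y\le n+\|y\|^2$, so $\mathbb Ee^{2hY}\le e^{6hMn}$ for $h=1/(1200M)$. By Cauchy–Schwarz, $\mathbb Ee^{hY}\le1+e^{-n/200}$. Jensen's inequality then gives $\mathbb Ee^{hwY}\le\exp(we^{-n/200})$ for $w\in[0,1]$. Multiply over the independent models.

For (12), $\|\rho\|^2$ is a $\chi^2_n$ variable multiplied by a number at most $M^3\min(1,\mu_i^k)$. Hence $\log\mathbb Ee^{hw\|\rho\|^2}\le2hM^3wn\mu_i^k$ for $h=1/(4M^3)$.

For (13), the sum is centered Gaussian given the predictors, with variance at most $C\{G(W)+\sum_kw_k\|\rho_k\|^2\}$. Use its conditional Laplace transform at a sufficiently small constant.

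For (14), groups of different sizes need different Laplace parameters, so we chain over scales. Let $s(\gamma)$ be the least integer $s\ge0$ with $4^s\ell_\gamma\ge v_\gamma$. Then
$$2^{s(\gamma)}\ell_\gamma\le2r_\gamma,\qquad2^{-s(\gamma)}v_\gamma\le r_\gamma. \tag{15}$$
Let $s(W)$ be the smallest scale in $W$, and obtain $W^-$ from $W$ by deleting all blocks of that scale. Given the predictors, $N(W)-N(W^-)$ is a Gaussian quadratic form whose matrix has trace zero and norm at most $C$. Its squared Frobenius norm is at most $C\{v(W\setminus W^-)+B(W)\}$. Indeed, (8) applies to the models that are good for $W$, and every other model in $\mathcal K(W)$ contributes at most $Cw_kn_k$.

Apply Lemma D.2 with parameter $-h2^{-s(W)}$, and then Lemma D.1. For small enough $h$, all nonempty $W$ satisfy
$$N(W^-)-N(W)\le2^{-s(W)-1}\{v(W\setminus W^-)+B(W)\}+C2^{s(W)}\ell(W).$$
Sum this inequality along $W\supset W^-\supset(W^-)^-\supset\cdots\supset\emptyset$. The scales increase strictly along the chain, $B$ does not increase, and $N(\emptyset)=0$. A block $\gamma$ is present only at scales up to $s(\gamma)$. Therefore
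$$-N(W)\le B(W)+\sum_{\gamma\in W}\big\{2^{-s(\gamma)}v_\gamma+C2^{s(\gamma)}\ell_\gamma\big\},$$
and (15) gives (14).

### B.3 Conclusion

Bounds (11)–(14) hold at all nodes with probability at least $1-16\sum_{\gamma\in\Gamma}e^{-\ell_\gamma}$. Insert them and (10) into (5). The terms $B(W)$ cancel, and
$$\mathcal D(A)\ge\frac{c_1}2G(W)-C_4r(W)-C\sum_{k\in\mathcal K(W)}w_kn_k\mu_i^k-\lambda(S_i\setminus A)+\eta\lambda(A\setminus S_i).$$
By (3), $G(W)\ge M^{-2}\beta(S_i\setminus A)$. Taking $C_1\ge2C_4/\eta$ proves Proposition B.1.

For Theorem 2, $S$ is the active set, so every $\mu_i^k$ is zero. With $C_2\ge2/c_2$, inequality (4) gives $\mathcal D(A)\ge\eta\lambda(W)/2$. The coefficients in $\mathcal D$ lie in $(0,1]$, so some $\gamma\in W$ has $D_\gamma(A)\ge\eta\lambda_\gamma/2$. Thus a strictly descending path leads from every $A$ to $S_i$, and Step (I) can stop only at $S_i$. ∎

## Appendix C. Proofs of the Remaining Results

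**Proof of Corollary 3.** We may assume that all $I_\gamma>0$, since otherwise the bound is trivial. Write $z_e^k=n_k(\kappa_e^k)^2$. For a small constant $\epsilon$, set $\ell_\gamma=\epsilon I_\gamma$ and $\lambda_\gamma=C_1r_\gamma$. The sample size condition ensures that $e^{-n_k/200}\le\epsilon z_e^k$ whenever $n_k>0$.

If $z_e^k=z_k$, take $w_k=\min(1,z_k)$. Then $v_\gamma\le I_\gamma$ and $r_\gamma\le3\sqrt\epsilon\,I_\gamma$, while $\beta_\gamma\ge I_\gamma$ for active blocks.

If $z_e^k=z_\gamma$ within each block, take $w_k=1$. Then $I_\gamma=|g|\psi(z_\gamma)$ and $r_\gamma\le3\sqrt\epsilon\,|g|z_\gamma$, while $\beta_\gamma\ge|g|z_\gamma$ for active blocks.

In both cases Theorem 2 applies once $3C_1C_2\sqrt\epsilon\le1$. ∎

**Proof of Corollary 4.** Suppose that $W=\hat A_i\triangle S_i$ is nonempty. The stopping rule gives $\mathcal D(\hat A_i)\le\eta\lambda(W)/4$. By (4) and condition 3,
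$$\lambda(W)\le C\sum_{k\in\mathcal K(W)}w_kn_k\mu_i^k.$$
This proves the first claim. Under the additional hypothesis, the right side is at most $Cc\lambda(W)$, which is a contradiction for $c<1/C$. ∎

**Proof of Corollary 5.** Here $r_\gamma\le2(|g|+\ell_\gamma)$ and $\mu_i^k=0$. Inequality (4) and the stopping rule give
$$\beta(S_i\setminus\hat A_i)+\lambda(\hat A_i)\le C\lambda(S_i).$$
In particular, $\sum_k|\hat A_i^k|\le C\lambda(S_i)$.

Fix $i$ and $k$, and suppose that $|V|\le n/2$. By the inverse Wishart moment formulas (von Rosen, 1988), $(n-|V|-1)(Z^TZ)^{-1}$ has mean $(\Sigma_{VV})^{-1}$ and entrywise variances at most $C/n$. Also
$$(\Sigma_{VV})^{-1}=\Omega_{VV}-\Omega_{VV^c}(\Omega_{V^cV^c})^{-1}\Omega_{V^cV}.$$
The mean squared error of row $i$ is therefore at most $C\{|V|/n+\sum_{j\notin V}\omega_{ij}^2\}$. By (3), this bound also holds when $|V|>n/2$. Sum over $k$ and $i$. Symmetrization does not increase the error. ∎

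**Proof of Theorem 6.** Suppose that $R^*\le\delta$, and put $z_k=n_k\kappa^2$. Since $I_\gamma\le z(g)$, Theorem 1 gives $\sum_\gamma e^{-6z(g)}\le4\delta$. Hence $\sum_\gamma e^{-12z(g)}\le16\delta^2\le\delta$, which is the lower bound.

For the upper bound we use randomized rounding (Raghavan and Thompson, 1987). Let $z$ attain $\tau(\delta)$, and draw independent $m_k\sim\mathrm{Poisson}(6z_k)$. Then
$$\mathbb E\sum_\gamma e^{-m(g)}\le\sum_\gamma e^{-3z(g)}\le\delta^3.$$
By Markov's inequality, with probability at least $1/3$ both $\sum_km_k\le18\tau(\delta)$ and $\sum_\gamma e^{-m(g)}\le3\delta^3$. Fix such an outcome and take $n_k=m_k\lceil C\kappa^{-2}\rceil$.

By (3), every model in $\Theta$ has degree at most $M^2/\kappa^2$, so we may assume that $d\le M^2/\kappa^2$. For large $C$, Corollary 3 applies and $cI_\gamma\ge m(g)$. The error of JLS is then at most $48\delta^3\le\delta$. ∎

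## Appendix D. Additional Technical Details

**Lemma D.1** *Let $Z_W$ be random variables indexed by nonempty subsets of $\Gamma_i$, with $\mathbb Ee^{Z_W}\le1$. With probability at least $1-2\sum_{\gamma\in\Gamma_i}e^{-\ell_\gamma}$, all of them satisfy $Z_W<\ell(W)$.*

**Proof** Let $s=\sum_{\gamma\in\Gamma_i}e^{-\ell_\gamma}$. We may assume that $s\le1$. By Markov's inequality, the failure probability is at most $\prod_\gamma(1+e^{-\ell_\gamma})-1\le e^s-1\le2s$. ∎

**Lemma D.2** *Let $\varepsilon\sim\mathcal N(0,I)$, and let $Q$ be symmetric with trace zero. If $|t|\,\|Q\|\le1/4$, then*
$$\log\mathbb E\exp\{t(\varepsilon^TQ\varepsilon+\zeta^T\varepsilon)\}\le2t^2\|Q\|_F^2+t^2\|\zeta\|^2.$$

**Proof** Work in an eigenbasis of $Q$, with eigenvalues $q_j$. The left side equals
$$\sum_j\Big\{-\tfrac12\log(1-2tq_j)-tq_j+\frac{t^2\zeta_j^2}{2(1-2tq_j)}\Big\}.$$
Now use $-\log(1-u)-u\le u^2$ for $|u|\le1/2$. ∎

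**Lemma D.3** *If $n\ge50$, a fixed set $U$ with $|U|\le n/4$ is regular with probability at least $1-e^{-n/64}$. If $U$ is regular and $T,T'\subset U$, the matrix $\Xi(T)$ with columns $u_j(T)$, $j\in U$, satisfies*
$$\|\Xi(T)\|\le2L,\qquad\|\Xi(T)-\Xi(T')\|_F^2\le C|T\triangle T'|.$$

**Proof** The singular values of a standard Gaussian $n\times u$ matrix lie within $\sqrt u+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $s=\sqrt n/4$ gives the first claim.

Let $G_T$ be $(X_T^TX_T)^{-1}$ padded with zeros to a $U\times U$ matrix, and put
$$R(T)=n^{-1/2}(I-P_T)X_U+n^{1/2}X_UG_T.$$
The first term vanishes on the columns in $T$, and the second on the others. Each has norm at most $\sqrt L$. Column $j$ of $R(T)$ is a positive multiple of $u_j(T)$, with length at least $L^{-1/2}$. Hence $\|\Xi(T)\|\le2L$.

Adding or removing one index changes each of $P_T$ and $G_T$ by a matrix of rank one. So $R(T)-R(T')$ has rank at most $2|T\triangle T'|$ and norm at most $4\sqrt L$. Normalization is $2\sqrt L$-Lipschitz on vectors of length at least $L^{-1/2}$, which gives the last claim. ∎

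**Lemma D.4** *For every $T$,*
$$\sum_{j\in T}\{\mathrm{RSS}(T\setminus\{j\})-\mathrm{RSS}(T)\}\le(L^2+\tfrac12)\|y\|^2.$$

**Proof** Rescale the columns to unit length, and let $b$ attain $\mathrm{RSS}(T)$. The Karush–Kuhn–Tucker conditions give $X_T^T(y-X_Tb)=\xi b$ for some $\xi\ge0$. Setting $b_j=0$ preserves feasibility and raises the objective by $(1+2\xi)b_j^2$. Finally, $\|b\|^2\le L^2\|y\|^2$ and $\xi\|b\|^2=(X_Tb)^T(y-X_Tb)\le\|y\|^2/4$. ∎
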